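# Polynomial Convergence of Policy Gradient for Unstable Multiplicative Decision Problems by Logarithmic Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient theory for Markov decision processes usually assumes that every policy has finite cost. We remove this assumption for multiplicative decision problems, which have finitely many modes and actions and a magnitude that may grow exponentially. Our convergence results assume tabular softmax policies, positive costs and exact gradients. On every stabilizable problem, normalized gradient descent on the sum of the logarithms of the costs, with a barrier and a stopping action, finds a policy that is (1+ε)-optimal from every mode. It needs no stabilizing initial policy, and the number of steps is polynomial in the input length and in log(1/ε). The method also minimizes risk-sensitive average cost, with no ergodicity assumption and in a number of steps polynomial in the risk parameter. For stationary policies, we show that undiscounted finite-horizon costs can have destabilizing local minima at every horizon T ≥ 20. A learned discount and a small barrier remove them, at a horizon that depends on the optimal cost but not on the size of the gains.

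## 1. Introduction

In an unstable reinforcement learning (RL) problem, a poor policy makes the cost grow exponentially with time.¹ The infinite-horizon objective is then infinite on part of the parameter space, and its derivatives are unbounded on the rest. Anonymous (2022) proposed to take the logarithm of the cost of each initial state before averaging, and observed large speedups. Their analysis assumes locally strongly convex growth rates. It leaves open whether the logarithm makes unstable problems globally tractable.

We answer this question for multiplicative decision problems with N mode–action pairs and positive costs. Results 1–3 use tabular softmax policies and exact gradients.

1. **Polynomial convergence.** From a stable policy, normalized gradient descent on the mapped cost plus a barrier reaches relative error ε in O(N⁶Λ + N³ log(1/ε)) steps. Here Λ is the logarithm of an initial cost ratio. Every iterate is stable (Theorem 3.5).
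2. **No stable initial policy.** With a stopping action, the method solves every stabilizable problem. For rational data it yields an exactly optimal policy in polynomially many steps (Theorem 3.7). It also minimizes risk-sensitive average cost (Corollary 3.8).
3. **Finite rollouts.** On stabilizable problems, a finite-horizon mapped cost with a learned discount and a barrier has only near-optimal stationary points. The horizon must be nearly linear in the number of modes times the ratio of optimal cost to step cost (Theorem 3.9).
4. **Obstructions.** Undiscounted finite-horizon objectives can trap gradient descent at any horizon T ≥ 20 (Theorem 4.1). With inexact loss values, taking the logarithm after averaging can require exponentially more queries than taking it before (Proposition 4.2).

¹A policy is called *stable* when its expected total cost is finite from every initial state. See Appendix A.

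## 2. Background and Related Work

### 2.1. Multiplicative Decision Problem

The state is a pair $(s_t,y_t)$, where $s_t$ is one of $n$ modes and $y_t\ge0$ is a magnitude. There are $m\ge2$ actions, and $N=nm$. The dynamics are

$$s_{t+1}\sim P(\cdot\mid s_t,a_t),\qquad y_{t+1}=g(s_t,a_t,s_{t+1})\,y_t,\qquad y_0=1,$$

and the step cost is $y_t\,c(s_t,a_t)$ with $c>0$. The gains $g\ge0$ may exceed one. Expected costs depend on the dynamics only through $M(s,a,s')=P(s'|s,a)g(s,a,s')$, which is an arbitrary nonnegative array.

This model covers multiplicative and branching decision chains (Rothblum, 1984) and exponential-cost control (Howard & Matheson, 1972). Linear programming solves it in polynomial time; see Akian et al. (2019) for growth rates. Our question is whether gradient descent on the policy parameters can also do so in polynomially many steps.

### 2.2. Convergence of Policy Gradient Methods

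For discounted problems, plain softmax policy gradient can take exponential time (Li et al., 2021). A barrier on the policy gives bounds polynomial in the effective horizon and in $1/\varepsilon$ (Agarwal et al., 2021). Mirror descent converges linearly, at a rate that depends on the horizon (Xiao, 2022). Lee & Ryu (2025) treat undiscounted problems in which every policy has finite value. Without discounting, even policy iteration can take exponentially many steps (Fearnley, 2010).

For exponential average cost, Moharrami et al. (2022) prove convergence to stationary points for irreducible aperiodic chains, using sampled trajectories. Zhang et al. (2023) prove global convergence for discounted recursive risk criteria. For unstable linear systems, Perdomo et al. (2021) find a stabilizing policy by annealing the discount. We know of no earlier policy gradient bound for unstable multiplicative problems that is polynomial in the input length.

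### 2.3. Barriers and Perturbation Bounds

Our barrier and duality certificate come from interior-point methods (Karmarkar, 1984; Ye, 2005). Lee et al. (2020) use barriers on occupancy measures in RL, and Müller & Montúfar (2024) study the related geometry. Mei et al. (2021) justify normalized policy gradient by bounding curvature in terms of the gradient.

For Markov chains, small relative changes of the transition probabilities cause small relative changes of the stationary distribution, uniformly over chains (O'Cinneide, 1993). No uniform bound of this kind holds for occupancies when gains exceed one. Our main technical step shows that the gradient of the mapped cost controls this failure.

## 3. Proposed Methods

**Road-map for the analysis.** Lemma 3.2 bounds the sensitivity of the closed loop by the gradient of the mapped cost. Lemma 3.3 turns this into a safe step size, and Lemma 3.4 shows that a small gradient certifies global optimality. These give Theorem 3.5. We then remove the stable initial policy and consider finite rollouts. Proofs are in the appendices. All constants in $O(\cdot)$ are absolute, and $0<\varepsilon\le1$.

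### 3.1. Infinite Horizon Unstable RL

#### 3.1.1. Problem Formulation and Assumptions

Write $M_a=M(\cdot,a,\cdot)$. For a stationary policy $\pi(a|s)$, let $M_\pi$ and $c_\pi$ be the averages of $M$ and $c$ over actions. Its cost is

$$V_\pi=\sum_{t\ge0}M_\pi^tc_\pi .$$

The policy is stable exactly when the spectral radius $\rho(M_\pi)$ is less than one. Inequalities and absolute values of vectors and matrices are entrywise.

**Assumption 3.1.** Some stationary policy is stable.

There is then a stable deterministic policy $\pi^*$ whose cost $V^*$ is minimal at every mode (Lemma A.1).

We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. At a stable $\theta$, write $V=V_{\pi_\theta}$ and define

$$G=(I-M_\pi)^{-1},\qquad A(s,a)=c(s,a)+(M_aV)(s)-V(s),$$

$$w(s)=1/V(s),\qquad d^\top=w^\top G,\qquad x(s,a)=d(s)\pi(a|s).$$

The mapped cost, the barrier and the objective are

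$$F=\sum_s\log V(s),\qquad B=-\sum_{s,a}\log\big(c(s,a)x(s,a)\big),\qquad \Phi_q=qF+B.$$

The quantity $c(s,a)x(s,a)$ is the fraction of the cost incurred at $(s,a)$, summed over initial modes. These $N$ quantities add up to $n$, so $B\ge0$ by the AM–GM inequality.

The policy gradient formula (Appendix A) gives $\partial F/\partial\theta(s,a)=x(s,a)A(s,a)$. Put

$$f_s=\sum_a x(s,a)|A(s,a)|,\qquad f=\Big(\sum_sf_s^2\Big)^{1/2},\qquad K=\sqrt n+f .$$

Then $\|\nabla F\|_2\le f\le\sqrt m\,\|\nabla F\|_2$.

#### 3.1.2. Convergence Rate Derivation

**Lemma 3.2.** *Let $\pi$ be stable and fix a mode $s$. Suppose $\sum_a\nu(a)=0$ and $|\nu(a)|\le\pi(a|s)$. Then for all modes $i,j$,*

$$G(i,s)\,\Big|\sum_a\nu(a)(M_aG)(s,j)\Big|\le(2+f_s)\,G(i,j).$$

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. If $\theta$ is stable, then $\|\nabla B\|_2\le C_0NK$. If also $r=\|u\|_2\le1/(C_0K)$, then $\theta+u$ is stable and, for every $q\geq0$,*

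$$\Phi_q(\theta+u)\le\Phi_q(\theta)+\langle\nabla\Phi_q(\theta),u\rangle+C_0\,(qfK+NK^2)\,r^2 .$$

The gradient of $F$ thus certifies a distance to instability. The position of the logarithm matters here. Consider one mode with unit costs and gains $3/2$ and $1/2$, where the first gain is chosen with probability $p<1/2$. Its cost is $V=1/(1/2-p)$. Add an isolated mode of total cost $D$. As $D\to\infty$, the gradient of $\log(V+D)$ vanishes, however close $p$ is to $1/2$. The gradient of $F$ does not depend on $D$.

Set $q_0=8C_0N^3$ and $\eta=1/(16C_0^2)$.

**Lemma 3.4.** *If $\theta$ is stable, $q\ge q_0$ and $\|\nabla\Phi_q(\theta)\|_2\le1/2$, then*

$$\sum_s\Big(1-\frac{V^*(s)}{V(s)}\Big)\le\frac Nq .$$

**Algorithm 1: Normalized gradient descent on the mapped cost**

> **Input:** a stable $\theta$ and an accuracy $\varepsilon$. Set $q\leftarrow q_0$.
>
> **Repeat:** compute $\Gamma=\|\nabla\Phi_q(\theta)\|_2$.
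> - If $\Gamma>1/2$, set $\theta\leftarrow\theta-\eta\,\nabla\Phi_q(\theta)/(N+\Gamma)^2$.
> - Otherwise, if $q\ge2N/\varepsilon$, return $\pi_\theta$.
> - Otherwise, set $q\leftarrow2q$.

**Theorem 3.5.** *Let the initial softmax policy $\pi_0$ be stable, and put*

$$\Lambda=\max_{s,a}\log\frac{V_{\pi_0}(s)}{\pi_0(a|s)\,c(s,a)} .$$

*Every iterate of Algorithm 1 is stable. After $O(N^6\Lambda+N^3\log(1/\varepsilon))$ gradient evaluations, it returns a policy with $V_\pi\le(1+\varepsilon)V^*$.*

**Remark 3.6.** The gains and the stability margins affect this bound only through $\Lambda$. Each gradient takes a constant number of linear solves with $I-M_\pi$ or its transpose.

Linear dependence on $\Lambda+\log(1/\varepsilon)$ is unavoidable for steps of bounded length. Take one mode, zero gains, costs $1$ and $D\ge3$, and the uniform initial policy. Then $\Lambda=\log(1+D)$, and the logit difference must reach $\log((D-1)/\varepsilon-1)$.

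### 3.2. Regulating Spectral Radius without a Stable Initial Policy

From now on, scale the costs and choose $C\ge1$ so that

$$1\le c(s,a)\le C,\qquad \sum_{s'}M(s,a,s')\le C. \tag{1}$$

We add an action that ends the episode at a penalty $R$. A policy that usually stops is stable, so Algorithm 1 can start from it. Algorithm 2 in Appendix C finds a sufficient penalty and then deletes the added action. This is the big-M device of linear programming.

**Theorem 3.7.** *Under Assumption 3.1 and (1), Algorithm 2 returns a stable policy of the original problem with $V_\pi\le(1+\varepsilon)V^*$. The number of gradient evaluations is*

$$O\big(N^6\log(mC\|V^*\|_\infty)+N^3\log(1/\varepsilon)\big).$$

*If $M$ and $c$ are rational with total bit length $\mathcal L$, then $O(N^6\mathcal L)$ evaluations and one greedy step give an exactly optimal policy.*

When no policy is stable, one can still seek the least growth rate $\rho^*=\min_\pi\rho(M_\pi)$.

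**Corollary 3.8.** *Suppose (1) holds and $\rho^*\ge1/C$. Then $O(N^7\log^2(2C/\varepsilon))$ gradient evaluations, on rescaled problems with a stopping action, suffice to find a policy with $\rho(M_\pi)\le e^\varepsilon\rho^*$.*

In particular, take $M(s,a,s')=e^{\beta k(s,a)}P(s'|s,a)$ with $0\le k\le1$ and $\beta>0$. By Gelfand's formula,

$$\log\rho(M_\pi)=\lim_{T\to\infty}\frac1T\log\max_s\mathbb E_s^\pi\exp\Big(\beta\sum_{t<T}k(s_t,a_t)\Big).$$

This risk-sensitive cost is therefore minimized over stationary policies to accuracy $\varepsilon$ in $O(N^7(\beta+\log(2/\varepsilon))^2)$ evaluations. The chain may be reducible or periodic.

### 3.3. Finite Horizon Unstable RL

The preceding algorithms evaluate infinite-horizon costs. We now use only the truncated costs

$$v_T^\gamma=\sum_{t=0}^T\gamma^tM_\pi^tc_\pi .$$

The choice $\gamma=1$ can fail (Theorem 4.1). We instead learn $\gamma=1/(1+e^{-\omega})$ together with the policy, which folds the annealing of Perdomo et al. (2021) into one fixed objective:

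$$L(\theta,\omega)=\sum_s\log v_T^\gamma(s)-\tau\log\gamma-\lambda\log(1-\gamma)-\lambda\sum_{s,a}\log\pi_\theta(a|s).$$

This function is finite everywhere.

**Theorem 3.9.** *Suppose Assumption 3.1 and (1) hold. Let $\kappa\ge1$ satisfy $V^*(s)\le\kappa\,c(s,a)$ for all $s,a$. For a sufficiently large absolute constant $C_1$, take*

$$\tau=4n\kappa,\qquad \lambda=\frac{\varepsilon}{8m\kappa},\qquad T\ge C_1\tau\log(\tau/\lambda).$$

*At every point with $\|\nabla L\|_\infty\le\lambda/2$, the policy $\pi_\theta$ is stable and $V_{\pi_\theta}\le(1+\varepsilon)V^*$.*

*Gradient descent with a constant step of order $1/(nT^2)$ reaches such a point from any initialization in $O(nT^2L_0/\lambda^2)$ steps, where $L_0$ is the initial value. At the origin, $L_0=O(nT\log(2C))$.*

**Remark 3.10.** The horizon does not depend on $C$. The price of finite rollouts is a step count polynomial in $\kappa$ and $1/\varepsilon$, whereas Theorem 3.7 is logarithmic in the optimal cost and the accuracy.

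## 4. Examples

We give two explicit examples in place of numerical experiments. The first concerns the objective of Anonymous (2022), which uses a stationary policy, a fixed horizon and no discount.

**Theorem 4.1.** *For every $T\ge20$ there is a problem with two modes, two actions, gains at most $4$, costs in $[1,1000]$ and $V^*\le2$ that has the following property. Let $J$ be any $C^1$ function with positive partial derivatives. Then $J(v_T^1(1),v_T^1(2))$ has an unstable policy as a strict local minimum. From a nonempty open set of softmax parameters, gradient descent with any positive step sizes keeps $\rho(M_\pi)\ge3/2$ forever.*

This covers the mean cost, its logarithm, the mean of the logarithms, and gradient normalization. Theorem 3.9 applies to the same problems with $\kappa=2$.

The second example compares the two positions of the logarithm. It concerns queries of loss values and makes no claim about exact gradients.

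**Proposition 4.2.** *For $n\ge2$ and $0<\sigma\le1/(2n)$, there is a family of $2^n$ problems with $n$ modes and two actions such that:*

*(a) Given $\frac1n\sum_s\log V_\pi(s)$ up to adversarial additive error $\sigma$, one can find the optimal policy in $2n$ queries.*

*(b) Given $\log(\frac1n\sum_sV_\pi(s))$ up to the same error, any randomized algorithm making $k$ queries on a uniformly random member has probability at most $(k+1)2^{1-n}/\sigma$ of reaching twice the optimal mean cost.*

## 5. Conclusion

For multiplicative decision problems, the logarithm of each mode's cost has a gradient that controls both the curvature and the distance to instability. With a barrier and a stopping action, this makes policy gradient converge in polynomially many steps on every stabilizable instance with positive costs. The analysis needs finitely many modes, tabular policies and exact gradients. Sampled gradients and function approximation remain open.

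---

# Supplementary Material

## A. Formulating Stability

The facts in this appendix are standard. A policy is *greedy* for $U$ if it deterministically minimizes $c(s,a)+(M_aU)(s)$ at each mode.

**Lemma A.1.** *(a) If $U\ge0$ is finite and $c_\pi+M_\pi U\le U$, then $\pi$ is stable and $V_\pi\le U$.*

*(b) Under Assumption 3.1, some stable deterministic $\pi^*$ has $V^*\le V_\pi$ for every stable $\pi$.*

*Proof.* (a) Iterating gives $\sum_{t<k}M_\pi^tc_\pi\le U$ for all $k$. Since $c_\pi>0$, the series $\sum_tM_\pi^t$ converges.

(b) By (a), a greedy policy for the cost of a stable policy is stable. So stable deterministic policies exist. Choose one that minimizes $\sum_sV(s)$. It satisfies $V^*\le c(\cdot,a)+M_aV^*$ for all $a$, since otherwise a greedy policy would have a smaller sum. Hence $(I-M_\pi)V^*\le c_\pi$. For stable $\pi$, multiply by $(I-M_\pi)^{-1}\ge0$. □

For stable policies $\pi,\pi'$, multiplication by $I-M_{\pi'}$ verifies

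$$V'-V=G'\bar e,\qquad \bar e(s)=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)A(s,a). \tag{2}$$

Differentiating gives

$$\frac{\partial V(i)}{\partial\theta(s,a)}=G(i,s)\,\pi(a|s)\,A(s,a). \tag{3}$$

Both identities hold for costs of either sign.

## B. Theoretical Results on Infinite Horizon Unstable RL

**Proof of Lemma 3.2.** Let $\mu=G(s,s)$. The entry $G(i,j)$ is the total $M_\pi$-weight of the paths from $i$ to $j$. Splitting paths at their first visit to $s$ gives

$$G(i,j)=\phi(i)G(s,j)+G^\circ(i,j),$$

where $G^\circ\ge0$ counts the paths that avoid $s$. Taking $j=s$ shows that $\phi(i)=G(i,s)/\mu$. From $G=I+M_\pi G$ we get $(M_\pi\phi)(s)=1-1/\mu$.

For $b\ge0$, write $h=Gb=h(s)\phi+h^\circ$, where $h^\circ=G^\circ b\ge0$. The equation $h=b+M_\pi h$ at $s$ becomes

$$b(s)+(M_\pi h^\circ)(s)=h(s)/\mu. \tag{4}$$

Let $\alpha=\sum_a\nu(a)(M_a\phi)(s)$. First take $b=c_\pi$, so that $h=V$. Since $\sum_a\nu(a)=0$,

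$$\sum_a\nu(a)A(s,a)=\alpha V(s)+\sum_a\nu(a)\big[c(s,a)+(M_aV^\circ)(s)\big].$$

The brackets are nonnegative, so (4) bounds the last sum by $V(s)/\mu$ in absolute value. The left side is at most $f_s/d(s)$ in absolute value. Moreover,

$$d(s)\ge w(s)G(s,s)=\mu/V(s).$$

This is where the logarithm of each separate cost is used. It follows that $|\alpha|\le(1+f_s)/\mu$.

Now let $b$ be the $j$th unit vector, so that $h=G(\cdot,j)$. By (4),

$$\Big|\sum_a\nu(a)(M_ah)(s)\Big|\le|\alpha|h(s)+(M_\pi h^\circ)(s)\le(2+f_s)\,h(s)/\mu .$$

Multiply by $G(i,s)=\mu\phi(i)$ and use $\phi(i)h(s)\le h(i)$. □

**Proof of Lemma 3.3.** Assume $Kr$ is below a small absolute constant, and recall that $K\ge1$. Primes denote quantities at $\theta+u$. Put $r_s=\|u(s,\cdot)\|_2$.

Expanding the softmax gives $\pi'-\pi=\nu_1+\nu_2$, where $\nu_1$ is linear in $u$ and

$$|\nu_1(s,a)|\le2r_s\pi(a|s),\qquad|\nu_2(s,a)|\le O(r_s^2)\,\pi(a|s).$$

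Both terms sum to zero over $a$. Let $\Delta_1,\Delta_2$ be the corresponding changes of $M_\pi$.

*Stability.* By Cauchy–Schwarz, $\sum_s(2+f_s)r_s\le2Kr$. Rescaling Lemma 3.2 and summing over $s$ therefore gives

$$G|\Delta_1G|\le4Kr\,G,\qquad G|\Delta_2G|\le O(Kr^2)\,G .$$

Let $E=(\Delta_1+\Delta_2)G$. Then $G|E|\le\delta G$ with $\delta=O(Kr)\le1/2$, and by induction $G|E|^k\le\delta^kG$.

The series $G'=\sum_{k\ge0}GE^k$ thus converges and is nonnegative. It is the inverse of $(I-E)G^{-1}=I-M_{\pi'}$. Lemma A.1(a), applied to $G'c_{\pi'}$, shows that $\pi'$ is stable. The series also gives

$$|G'-G|\le O(Kr)\,G,\qquad|G'-G-G\Delta_1G|\le O(K^2r^2)\,G. \tag{5}$$

*The mapped cost.* Let $e_k(s)=\sum_a\nu_k(s,a)A(s,a)$ for $k=1,2$. Then

$$w^\top G|e_1|\le2\sum_sr_sf_s\le2fr,\qquad w^\top G|e_2|=O(fr^2).$$

Put $\zeta(i)=V'(i)/V(i)-1$ and $\zeta_1(i)=w(i)(Ge_1)(i)$. The vector $\zeta_1$ is linear in $u$. By (2),

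$$V'-V=Ge_1+(G'-G)e_1+G'e_2 .$$

Together with (5), this gives

$$\|\zeta_1\|_1\le2fr,\qquad\|\zeta-\zeta_1\|_1=O(fKr^2). \tag{6}$$

Since $f\le K$,

$$F'-F=\sum_i\log(1+\zeta(i))=\langle\nabla F,u\rangle+O(fKr^2).$$

*The barrier.* By (5), (6) and the softmax expansion, each of $\pi(a|s)$, $w(i)$ and $G(i,s)$ is multiplied by a factor

$$1+l(u)+O(K^2r^2),$$

where $l$ is linear and $|l(u)|=O(Kr)$. Zero entries of $G$ remain zero. This form is preserved by products of three factors and by convex combinations. It therefore holds for $x(s,a)=\sum_iw(i)G(i,s)\pi(a|s)$.

Taking logarithms and summing $N$ terms gives $\|\nabla B\|_2=O(NK)$ and

$$B'-B=\langle\nabla B,u\rangle+O(NK^2r^2).$$

Choose $C_0$ large enough for all of these estimates. □

**Lemma B.1.** *Let $\theta$ be stable, $q\ge q_0$, $\Gamma=\|\nabla\Phi_q\|_2$ and $Z=N+\Gamma$. Then $f\le Z/(4N^{5/2})$. The gradient step of Algorithm 1 preserves stability and lowers $\Phi_q$ by at least $\eta\Gamma^2/(2Z^2)$.*

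*Proof.* By Lemma 3.3,

$$qf\le\sqrt m\,(\Gamma+C_0NK)=\sqrt m\,\Gamma+C_0N^{3/2}+C_0N\sqrt m\,f .$$

The last term is at most $qf/2$, so $qf\le2C_0\sqrt N\,Z$. This gives the bound on $f$, and then $K\le2Z/\sqrt N$. Consequently,

$$C_0(qfK+NK^2)\le8C_0^2Z^2 .$$

The step has length $r=\eta\Gamma/Z^2\le\eta/Z\le1/(C_0K)$. By Lemma 3.3 it preserves stability and changes $\Phi_q$ by at most

$$(-\eta+8C_0^2\eta^2)\,\Gamma^2/Z^2=-\eta\Gamma^2/(2Z^2).\qquad\square$$

**Proof of Lemma 3.4.** Freeze $w$ at its current value, and let $x_w(\theta')$ be the occupancy formed from this $w$ and the policy $\pi_{\theta'}$. Let $z$ be the gradient at $\theta'=\theta$ of

$$q\,w^\top V_{\pi_{\theta'}}-\sum_{s,a}\log x_w(\theta')(s,a).$$

Define the cost $\tilde c=qc-1/x$. Let $\tilde V$ and $\tilde A$ be its value and advantage under $\pi_\theta$. Since $w^\top V_{\pi_{\theta'}}=\langle c,x_w(\theta')\rangle$, the chain rule shows that $z$ is also the gradient of $\langle\tilde c,x_w(\theta')\rangle$. By (3),

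$$z(s,a)=x(s,a)\tilde A(s,a).$$

The gradient of $\Phi_q$ differs from $z$ only through the dependence of $B$ on $w$:

$$\nabla\Phi_q-z=\sum_ib_i\nabla\log V(i),\qquad b_i=m\sum_s\frac{w(i)G(i,s)}{d(s)}\in[0,N].$$

By (3), the $(s,a)$ entry of this difference is at most $Nx(s,a)|A(s,a)|\le Nf$ in absolute value. Since $Z\le2N$, Lemma B.1 gives $Nf\le1/2$. Hence $z\ge-1$.

This says $\tilde A\ge-1/x$. The terms $1/x$ cancel, leaving

$$\tilde V(s)\le q\,c(s,a)+(M_a\tilde V)(s)\qquad\text{for all }s,a.$$

Take $a=\pi^*(s)$ and multiply by $(I-M_{\pi^*})^{-1}\ge0$ to obtain $\tilde V\le qV^*$. Finally,

$$q\sum_s\frac{V^*(s)}{V(s)}\ge w^\top\tilde V=\langle\tilde c,x\rangle=qn-N.\qquad\square$$

**Proof of Theorem 3.5.** Lemma B.1 keeps every iterate stable. Let $F^*=\sum_s\log V^*(s)$, and consider the potential

$$\Psi=q(F-F^*)+B\ge0 .$$

We have $V^*(s)\ge\min_ac(s,a)$ and $d(s)\ge1/V(s)$. Thus initially $\Psi\le q_0n\Lambda+N\Lambda=O(N^4\Lambda)$. Also $\Lambda\ge\log2$, because $V\ge c_\pi$ and $m\ge2$.

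At a gradient step, $\Gamma>1/2$ and so $\Gamma/Z\ge1/(3N)$. The potential falls by at least $\eta/(18N^2)$.

When $q$ is doubled, Lemma 3.4 applies. Since $-\log(1-t)\le2t$ on $[0,1/2]$, the potential rises by $q(F-F^*)\le2N$. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ doublings.

The number of iterations is therefore $O\big(N^2(N^4\Lambda+N\log(1/\varepsilon))\big)$. On return, Lemma 3.4 gives $V^*\ge(1-\varepsilon/2)V$, and so $V\le(1+\varepsilon)V^*$. □

## C. Algorithm for Pre-processing

For $R\ge C$, add an action $\dagger$ with cost $R$ and $M(s,\dagger,\cdot)=0$. Start with probability $1/(2Cm)$ on each original action and the remaining probability on $\dagger$. Let $\mathrm{Run}(R,\varepsilon)$ denote Algorithm 1 on this enlarged problem. Write $U$ for the cost of its output $\pi$, and $\bar\pi$ for $\pi$ conditioned on not choosing $\dagger$.

**Algorithm 2: Finding the stopping penalty**

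> 1. Set $R\leftarrow2C$.
> 2. While $\mathrm{Run}(R,1)$ returns $\|U\|_\infty>R/2$, set $R\leftarrow R^2$.
> 3. Call $\mathrm{Run}(R,\varepsilon)$ and return $\bar\pi$.

**Lemma C.1.** *$\mathrm{Run}(R,\varepsilon)$ uses $O(N^6\log(4RCm)+N^3\log(1/\varepsilon))$ evaluations. If $\|U\|_\infty\le R$, then $\bar\pi$ is stable and $V_{\bar\pi}\le U$. Under Assumption 3.1, $U\le(1+\varepsilon)V^*$.*

*Proof.* The initial closed-loop matrix has row sums at most $1/2$. Its cost is at most $2R$, so $\Lambda\le\log(4RCm)$. Theorem 3.5 gives the count. It also gives the last claim, since $\pi^*$ is available in the enlarged problem.

At each mode, $U$ is a convex combination of $R$ and $c_{\bar\pi}+M_{\bar\pi}U$ with positive weights. Thus $U\le R$ implies $c_{\bar\pi}+M_{\bar\pi}U\le U$. Apply Lemma A.1(a). □

**Proof of Theorem 3.7.** The loop ends at the latest when $R\ge4\|V^*\|_\infty$. Since $\log R$ doubles in each round, Lemma C.1 gives the stated total count. When the loop ends, $V^*\le V_{\bar\pi}\le R/2$. The final run then has $U\le(1+\varepsilon)V^*\le R$, so its policy $\bar\pi$ is as claimed.

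For rational data, Cramer's rule shows that the costs of stable deterministic policies are rationals with $O(\mathcal L)$ bits. They are at most $2^{O(\mathcal L)}$, and distinct ones differ by at least $2^{-O(\mathcal L)}$. A greedy policy for $V_{\bar\pi}$ has cost at most $(1+\varepsilon)V^*$ by Lemma A.1(a). It is therefore optimal for a suitable $\varepsilon=2^{-O(\mathcal L)}$. □

**Proof of Corollary 3.8.** For $z\in[1/C,C]$, consider the kernel $M/z$ with unit costs. It satisfies (1) with $C^2$ in place of $C$. Call $\mathrm{Run}(R,1)$ with $R=2n(4C^2/\varepsilon)^n$, and say that $z$ *passes* if $\|U\|_\infty\le R$. This takes $O(N^7\log(2C/\varepsilon))$ evaluations. If $z$ passes, then $\rho(M_{\bar\pi})<z$.

Suppose some $\pi$ has $\rho(M_\pi)\le e^{-\varepsilon}z$. Then

$$|\det(I-M_\pi/z)|\ge(1-e^{-\varepsilon})^n\ge(\varepsilon/2)^n .$$

Each cofactor is at most $(1+C^2)^{n-1}$ in absolute value. The cost of $\pi$ in the rescaled problem is thus at most $R/2$, so $z$ passes.

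Now bisect on $\log z$, starting from $z_-=1/C$ and $z_+=C$. We maintain $\rho^*\ge e^{-\varepsilon}z_-$ and a policy of spectral radius at most $z_+$. After $O(\log(2C/\varepsilon))$ tests, $z_+\le e^\varepsilon z_-\le e^{2\varepsilon}\rho^*$. Replace $\varepsilon$ by $\varepsilon/2$. □

## D. Theoretical Results on Finite Horizon Unstable RL

**Proof of Theorem 3.9.** Write $v_T^\gamma(s)$ as a sum over paths $(s_0=s,a_0,\dots,s_t,a_t)$ of length $t\le T$, with weights

$$W=\gamma^t\,c(s_t,a_t)\prod_{j\le t}\pi(a_j|s_j)\prod_{j<t}M(s_j,a_j,s_{j+1}).$$

Discard paths of weight zero. Let $\mathbb E_s$ denote expectation under the normalized weights.

*Step count.* The gradient and Hessian of $\log W$ in $(\theta,\omega)$ have norm $O(t+1)$. Hence

$$\nabla^2\log v_T^\gamma(s)=\mathbb E_s\nabla^2\log W+\mathrm{Cov}_s(\nabla\log W)$$

has norm $O(T^2)$. The other terms of $L$ have Hessian norm $O(\tau+\lambda m)$. So $L$ is $H$-smooth with $H=O(nT^2)$, and $L\ge0$ by (1).

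While $\|\nabla L\|_\infty>\lambda/2$, a step of size $1/H$ lowers $L$ by at least $\lambda^2/(8H)$. This gives the count. At the origin, $v_T^\gamma\le2C^{T+1}$ and the other terms are $O(nT)$, which gives the bound on $L_0$.

Now fix a point with $\|\nabla L\|_\infty\le\lambda/2$.

*The truncation is negligible.* Put $\ell=\sum_s\mathbb E_s[t]$. Then

$$\partial_\omega L=(1-\gamma)(\ell-\tau)+\lambda\gamma. \tag{7}$$

If $\gamma\ge1/2$, this gives $\ell\le\tau$. Otherwise it gives $\ell\le\tau+\lambda$. In both cases $\mathbb E_s[t]\le\tau+1$ for every $s$.

Let $j=\lceil4(\tau+1)\rceil$, $Q=\gamma M_\pi$ and $h=\sum_{t<j}Q^tc_\pi$. By Markov's inequality, paths of length at least $j$ carry at most a quarter of $v_T^\gamma(s)$. Since $T\ge2j$, we obtain $Q^jh\le h/3$. Therefore $Q^{ij}h\le3^{-i}h$ for all $i\geq0$.

It follows that $\rho(Q)<1$ and that $U=\sum_{t\ge0}Q^tc_\pi$ is finite. Paths with lengths in $[ij,(i+1)j)$ carry at most a fraction $3^{-i}$ of $U(s)$.

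Each $\theta$-derivative of $\log W$ is at most $t+1$ in absolute value. So each $\theta$-derivative of $\sum_s\log v_T^\gamma(s)$ differs from that of $\sum_s\log U(s)$ by at most

$$2n\sum_{i\ge\lfloor T/j\rfloor}(i+1)j\,3^{-i}=O(\tau^2\,2^{-T/j}).$$

For large $C_1$, this is at most $\lambda/2$.

*The discounted cost is small.* This step follows the barrier argument of Agarwal et al. (2021). Let $A$ and $d$ refer to the kernel $\gamma M$, under which $\pi$ has cost $U$. By (3) and the preceding estimate,

$$d(s)\pi(a|s)A(s,a)-\lambda\big(1-m\pi(a|s)\big)\ge-\lambda .$$

Since $d(s)\ge1/U(s)$, this yields $A(s,a)\ge-\lambda mU(s)$.

Let $r=\max_sU(s)/V^*(s)$. At a maximizing $s$, with $a=\pi^*(s)$,

$$(1-\lambda m)\,rV^*(s)\le c(s,a)+\gamma(M_aU)(s)\le c(s,a)+r\big(V^*(s)-c(s,a)\big).$$

Thus $r-1\le\lambda m\kappa r=\varepsilon r/8$. We conclude that

$$U\le V^*/(1-\varepsilon/8)\le2\kappa\,c_\pi .$$

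*The discount is close to one.* We have

$$\sum_{t\ge0}(t+1)Q^tc_\pi=(I-Q)^{-1}U\le2\kappa U .$$

Conditioning on $t\le T$ can only lower the mean length, so $\ell\le2n\kappa=\tau/2$. Equation (7) now gives $1-\gamma\le3\lambda/\tau$, and hence $2\kappa(1-\gamma)\le\varepsilon/8$. Therefore

$$U-M_\pi U=\frac{c_\pi-(1-\gamma)U}{\gamma}\ge(1-\varepsilon/8)\,c_\pi .$$

By Lemma A.1(a), $\pi$ is stable and $V_\pi\le(1-\varepsilon/8)^{-2}V^*\le(1+\varepsilon)V^*$. □

## E. Example on Fixed Horizons

**Proof of Theorem 4.1.** In mode $i$, the action *stay* keeps the mode, with gain $g_i$ and cost $c_i$, where

$$g_1=2+40/T,\qquad g_2=2,\qquad c_1=1,\qquad c_2=1000 .$$

The action *switch* moves to the other mode $i'$, with gain $1/2$ and cost $1$. Always switching has total cost $2$.

Let $p_i$ be the probability of switching in mode $i$. Write $v_k=v_k^1$ and $v_{-1}=0$. At $p=0$ we have $c_ig_i^k\le v_k(i)\le2c_ig_i^k$ for $k\geq0$. Differentiating $v_k=c_\pi+M_\pi v_{k-1}$ there gives $\partial v_T(i')/\partial p_i=0$ and

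$$\frac{\partial v_T(i)}{\partial p_i}=\sum_{t=0}^Tg_i^t\Big[1+\tfrac12v_{T-t-1}(i')-v_{T-t}(i)\Big]\ge\tfrac12c_{i'}S-4Tc_ig_i^T,$$

where $S=(g_1^T-g_2^T)/(g_1-g_2)$.

Put $X=(1+20/T)^T\ge2^{20}$. Then $S\ge2^TTX/80$, and so

$$\frac{\partial v_T(1)}{\partial p_1}\ge2^TTX\Big(\frac{1000}{160}-4\Big)>0,\qquad\frac{\partial v_T(2)}{\partial p_2}\ge2^TT\Big(\frac X{160}-4000\Big)>0 .$$

Both partial derivatives of the objective are therefore positive on some square $[0,\delta]^2$ with $0<\delta\le1/4$. Hence $p=0$ is a strict local minimum. A softmax gradient step from this square lowers both $p_i$, so the iterates remain in it. There $\rho(M_\pi)\ge2(1-p_2)\ge3/2$. □

## F. Comparing the Two Positions of the Logarithm

**Proof of Proposition 4.2.** We rescale the standard combination lock. Fix a secret $a^*\in\{0,1\}^n$. In mode $i$, action $a_i^*$ costs $1$ and leads to mode $i+1$ with gain $1$, or has gain $0$ if $i=n$. The other action costs $4n-i+1$ and has gain $0$. Then

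$$V(i)=4n-i+1-3nP_i,\qquad P_i=\prod_{j\ge i}\pi(a_j^*|j).$$

Finally, multiply the costs and the gain in mode $1$ by $D=2n/\sigma$. This multiplies $V(1)$ by $D$ and changes no other cost.

(a) Suppose $a^*_{i+1},\dots,a^*_n$ are known. Query two deterministic policies that use these actions and differ only in mode $i$. The correct action lowers $V(i)$ by a factor of at least $4$ and raises no other cost. The two losses differ by at least $(\log4)/n>2\sigma$, which reveals $a_i^*$.

(b) If $P_1\le\sigma/2$, then

$$\frac{\sum_sV(s)}{4nD}\in\Big[1-\frac{3\sigma}8,\;1+\frac\sigma2\Big]\subset[e^{-\sigma},e^\sigma].$$

The oracle may therefore answer $\log(4D)$. Such a policy has $\sum_sV(s)>3nD$, while the optimum is at most $nD+n^2\le\frac32nD$. So it also fails as an output.

Fix the algorithm's random bits, and consider its $k$ queries and its output when every answer is $\log(4D)$. These $k+1$ policies do not depend on $a^*$. Each has $\mathbb E_{a^*}P_1=2^{-n}$. By Markov's inequality and a union bound, the probability that any of them has $P_1>\sigma/2$ is at most $(k+1)2^{1-n}/\sigma$. Outside this event, all the answers are valid and the algorithm fails. □
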